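# Risk-Independent Bounds on the Central Paths of LPs for Finite Horizon (Constrained) Risk MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear programs (LPs) of a finite horizon risk sensitive Markov decision process (MDP) have coefficients that are exponential in the risk parameter. They also closely resemble the standard example on which interior point methods need exponentially many iterations. We ask whether risk can make their central paths wind in the same way, and show that it cannot. Without constraints, the central path of an LP with $m$ variables can be followed by $m(m+1)$ line segments in a polynomially wide neighbourhood, whatever the data. The quadratic order is attained. From a well centred point, a known general purpose interior point method finds an exact optimum in $O(m^{2.5}\log m)$ iterations. With $k$ strictly satisfiable constraints, the same method solves the state-augmented LP in $m^{O(k^2)}\log(2/\delta)$ iterations, and in $O(m^{2.5}\log(m/\delta))$ when $k=1$. Here $m$ is the size after augmentation and $\delta$ is the least positive probability of a trajectory. The risk parameter, the magnitudes of the costs and the constraint data do not enter. These two bounds hold for any standard form polytope whose nonzero vertex coordinates lie in $[\delta,1]$. The dependence on $\delta$ cannot be removed, even with one constraint.**

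## I. Introduction

In a risk sensitive MDP the controller minimizes $E[e^{\gamma\sum_t r_t}]$, where the $r_t$ are running costs and $\gamma$ is the risk parameter. Kumar, Kavitha and Hemachandra [1] expressed the finite horizon problem as a pair of dual LPs. They obtained a third LP for a constraint in expectation, by adding the accumulated cost to the state. Such formulations allow one to hand the problem to a general LP solver. However, the coefficients $e^{\gamma r}$ spread over arbitrarily many orders of magnitude as $\gamma$ grows.

There is a specific reason for concern. Interior point methods follow a curve called the central path. Allamigeon, Benchimol, Gaubert and Joswig [2] found an LP whose central path has exponentially many turns when a parameter $\zeta$ is large (see [3] for other barriers). It is built from the inequalities

$$u_{2j+1}\le \zeta u_{2j-1},\qquad u_{2j+1}\le \zeta u_{2j},\qquad u_{2j+2}\le \zeta^{1-2^{-j}}(u_{2j-1}+u_{2j}).$$

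With $\zeta=e^\gamma$, these are constraints of the primal LP of [1] for a two-state risk MDP. One state chooses its successor and the other tosses a fair coin. Only the objective and two sign constraints differ. It is thus natural to ask: *can risk sensitivity make the central paths of the LPs of [1] wind exponentially often?*

The existing theory does not decide this. The number of segments needed to follow the path, its straight line complexity, determines the best possible iteration count up to a polynomial factor [4]. It is polynomial for LPs with two nonzero entries per column [5], which covers deterministic transitions. Ye [6] gave a strongly polynomial interior point method for unconstrained risk neutral MDPs with a fixed discount factor. On the other hand, general MDPs were recently shown to have exponential straight line complexity [7]. The bounds of [8], [9] involve condition numbers of the constraint matrix, which are unbounded in our setting.

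We answer the question for all three LPs. Without constraints, the worst case number of segments is quadratic. With any fixed number of constraints, the only numerical quantity that matters is the rarity of the trajectories, and it does matter. The main new tool is a bound on the effect of side constraints which uses only the sizes of the vertex coordinates of the underlying polytope.

These are results on the geometry of the LPs, and on a solver that is told nothing about their structure. Specialized algorithms already exist: backward induction solves the unconstrained problem, and parametric search [10] handles a fixed number of side constraints.

Section II contains the framework and the main results, and Section III applies them to the two examples of [1]. The proofs are in Sections IV–VI, with two lemmas deferred to the Appendix.

*Notation:* The number of variables of an LP in standard form, slacks included, is $m\ge2$. Vector inequalities are component-wise. The constants in $O(\cdot)$ are absolute.

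## II. Risk MDP Framework and Main Results

### A. The LPs

Consider finitely many states $x$, each with its own finite set of actions. The index $j$ runs over the state-action pairs, which we simply call actions, and $x(j)$ is the state of $j$. Given weights $W(j,x)\ge0$, real costs $c_j$ and an initial distribution $\alpha$, the *flow LP* is

$$\min_{y\ge0}\ \sum_j c_jy_j\quad\text{subject to}\quad \sum_{j:\,x(j)=x}y_j-\sum_jW(j,x)\,y_j=\alpha(x)\ \text{ for all }x. \tag{1}$$

States that no policy can reach are deleted.

For a risk MDP with horizon $T$, the states of (1) are the pairs $(t,x)$ with $0\le t<T$, and

$$W\big((t,x,a),(t+1,x')\big)=e^{\gamma r_t(x,a)}p(x'|x,a).$$

The cost $c_j$ is zero except in the last slot, where it equals $e^{\gamma r_{T-1}(x,a)}\sum_{x'}p(x'|x,a)e^{\gamma r_T(x')}$. Then (1) is LP (12) of [1], and its dual is LP (11) of [1].

We also allow infinite horizon models that are *transient*: the weight matrix $W_\pi$ of every deterministic stationary policy $\pi$ has spectral radius below one. Define the *return factor*

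$$H:=\max_{\pi,x}\ \big[(I-W_\pi)^{-1}\big]_{xx}.$$

Every finite horizon model is transient and has $H=1$, for all $\gamma$.

### B. Constrained Risk MDP

For a constraint $\sum_tE[f_t(X_t,A_t)]\le B$, the state is augmented in [1] by $\Psi_t=e^{-\gamma\sum_{n<t}r_n(X_n,A_n)}$. LP (21) of [1] is the flow LP of the augmented model, together with the row

$$\sum_{t,x,\psi,a} y(t,x,\psi,a)\,\psi\, f_t(x,a)\le B. \tag{2}$$

We allow $k\ge1$ such rows and call the result the *constrained LP*. We assume that some policy satisfies all $k$ constraints strictly. Let $\delta$ be the least positive value of $\alpha(x_0)\prod_{t<T-1}p(x_{t+1}|x_t,a_t)$ over all sequences of states and actions.

### C. Central Path

Each of these LPs has the form $\min\{\langle c,y\rangle: Ay=b,\ y\ge0\}$, with a bounded feasible set that contains a positive point. Let $s=c-A^\top u\ge0$ denote a feasible dual slack. The duality gap $G=\langle y,s\rangle$ is an affine function of the feasible pair $(y,s)$.

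The *central path* consists of the pairs with $y_js_j=G/m>0$ for all $j$. For $0<\omega<1/m$, its *wide neighbourhood* is

$$\mathcal N(\omega):=\{(y,s)\text{ feasible}:\ y_js_j\ge\omega G>0\text{ for all }j\}.$$

Let $\mathrm{seg}(\omega)$ be the least $n$ such that any two positive values of the gap can be joined by a polygonal path in $\mathcal N(\omega)$ with at most $n$ segments. A method whose steps stay in $\mathcal N(\omega)$ needs at least this many iterations to traverse the whole path.

Let $s^*$ be an optimal dual slack. The *excess* of a feasible $y$ over the optimal value is $\langle s^*,y\rangle$. Following [4], put

$$Y_j(g):=\max\{y_j:\ y\text{ feasible},\ \langle s^*,y\rangle\le g\},\qquad g\ge0.$$

This function is nonnegative, concave, nondecreasing, piecewise linear and eventually constant. In particular, $Y_j(g)/g$ is nonincreasing.

Call the LP *$(L,\eta)$-straight* if, for every $j$ and on every interval $[0,G_0]$, some continuous function with at most $L$ linear pieces lies between $\eta Y_j$ and $Y_j$. Both this property and $\mathrm{seg}(\omega)$ are unchanged by positive rescaling of the variables. We use the following published result.

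**Theorem A** ([4, Theorem 1.4]): Start the subspace layered least squares interior point method at a positive feasible pair with $\|(m\,y_js_j/G-1)_j\|_2\le1/6$. If the LP is $(L,\eta)$-straight, the method finds an exact optimal pair in $O(m^{1.5}L\log(m/\eta))$ iterations.

All iteration counts below refer to this method and to such a starting point. We do not address the computation of the starting point.

### D. Main Results

**Theorem 1:** Consider the flow LP of a transient model with return factor $H$.

(a) The LP is $(m,1/(5mH))$-straight, and is solved in $O(m^{2.5}\log(mH))$ iterations.

(b) $\mathrm{seg}\big(1/(20m^3H)\big)\le m(m+1)$.

In particular, both bounds hold with $H=1$ for every finite horizon risk MDP. ■

**Theorem 2:** Let $q\ge2$ be an integer, $m=11q+10$ and $0<\omega<1/m$. There is a risk MDP with $T=4$ whose flow LP has $m$ variables and $\mathrm{seg}(\omega)>q(q-1)$. ■

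**Theorem 3:** Let $P=\{y\ge0:Ay=b\}$ be a polytope whose vertices have all their coordinates in $\{0\}\cup[\delta,1]$. Minimize an arbitrary linear function over $P$ subject to $k\ge1$ arbitrary linear inequalities. Assume that some positive point of $P$ satisfies them strictly.

(a) If $k=1$, the LP is $(O(m),\delta^2/(m+1))$-straight, and is solved in $O(m^{2.5}\log(m/\delta))$ iterations.

(b) In general, the LP is $(m^{O(k^2)},\eta)$-straight with $\log(1/\eta)\le m^{O(k)}\log(2/\delta)$, and is solved in $m^{O(k^2)}\log(2/\delta)$ iterations.

(c) These bounds hold for the constrained LP of every finite horizon risk MDP, with $\delta$ as in Section II-B. ■

**Theorem 4:** Let $K\ge2$ be an integer, $m=4K+5$, $0<\omega<1/m$ and $\gamma>0$. There is a risk MDP with $T=K+2$ and one constraint whose constrained LP has $m$ variables and

$$\mathrm{seg}(\omega)\ \ge\ 2^{K-1}\ \ge\ \frac{\log(1/\delta)}{2\log(33/\omega)}.\qquad■$$

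### E. Comparison with Earlier Bounds

Theorem 1 shows that exponential examples for unconstrained MDPs, as in [7], need cycles. Risk weights and rare transitions are not enough. For a risk neutral MDP with discount factor $\beta$ we have $H\le1/(1-\beta)$. We thus recover the logarithmic dependence of [6], with a larger power of $m$ but for every initial distribution.

The parameter $\delta$ of Theorem 3 is the one used for the simplex method by Kitahara and Mizuno [11]. Here it is required of $P$ only. The vertices created by the side constraints may have arbitrarily small coordinates. For example, a discounted MDP with $n$ states and uniform initial distribution has $\delta\ge(1-\beta)/n$ after normalization. Hence the iteration count for a fixed discount factor remains strongly polynomial under any fixed number of constraints.

The scaling invariant condition number of [9] is not bounded in terms of $m$ and $\delta$. To see this, let four actions at one state toss coins with biases $1/4$, $1/2$, $1/2+\epsilon$ and $3/4$. The cross ratios of the four columns are invariant under scaling, and one of them diverges as $\epsilon\to0$.

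Theorem 4 reworks the example of [2] and is close in spirit to [7]. Its purpose is to show that the factor $\log(1/\delta)$ in Theorem 3 is necessary.

## III. Delay Tolerant Networks and Queueing with Losses

*Delay tolerant networks.* The model of [1] has $N$ relays and $M+1$ contact rates. Its soft constraint problem is an unconstrained risk MDP with $m\le T(N+1)(M+1)$. Theorem 1 gives one iteration bound for all contact rates and all values of the power penalty.

In the hard constraint problem, $\Psi_t$ is determined by $\sum_{n<t}X_n$, so $m=O(T^2N^2M)$. Let $\rho$ be the least value of $\min(e^{-\lambda},1-e^{-\lambda})$ over the nonzero source contact rates $\lambda$. Every positive transition probability is at least $\rho^N$. For a fixed initial state, Theorem 3 gives

$$O\big(m^{2.5}(\log m+NT\log(1/\rho))\big) \tag{3}$$

iterations. The bound is uniform in the destination contact rate, the path loss factor and the (strictly feasible) power budget.

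*Queueing with losses.* With $N$ servers, $\Psi_t$ is determined by the number of earlier slots in which all of them were busy. Thus $m=O(NT^2)$. Bound (3) holds again, where $\rho$ is now the least of the per-slot arrival and service completion probabilities and their complements. It is uniform in $\gamma$ and in the (strictly feasible) utilization bound.

## IV. Proof of Theorem 1

*Approach.* We interpret the weights as survival probabilities (Step 1). Each action changes from saturated to cheap at most once as the allowed excess grows. Between these changes, every $Y_i$ is nearly affine (Step 2). Step 3 converts this into a polygon.

Two elementary facts are used here and later. The first is essentially [4, Lemma 1.2].

**Lemma 1:** If $(y,s)\in\mathcal N(\omega)$ has gap $G$, then

$$\frac\omega2Y_j(G)\le y_j\le Y_j(G),\qquad \frac{\omega G}{Y_j(G)}\le s_j\le\frac{2G}{\omega Y_j(G)}.$$

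On the central path this holds with $\omega=1/m$.

*Proof:* The gap is the sum of the primal and dual suboptimalities, so $y_j\le Y_j(G)$. If $y'$ has excess at most $G$, then $y'_js_j\le\langle y',s\rangle\le2G$. The remaining bounds follow from $\omega G\le y_js_j\le G$. ■

The second fact concerns chords. The chord of $Y=Y_i$ over $[g_1,g_2]$ dominates both $Y(g_1)$ and $(g/g_2)Y(g_2)$. Therefore, for $a,b\ge0$,

$$Y(g)\le aY(g_1)+b\frac g{g_2}Y(g_2)\text{ on }[g_1,g_2]\quad\Longrightarrow\quad \frac{Y}{a+b}\le\text{chord}\le Y. \tag{4}$$

*Step 1: Weights as probabilities*

By transience there is $h>0$ with $\sum_xW(j,x)h(x)<h(x(j))$ for all $j$ [12]. With a finite horizon one can take $h(t,x)=C^{-t}$ for large $C$. Normalize $h$ so that $\sum_x\alpha(x)h(x)=1$, and multiply $y_j$ by $h(x(j))$. This leaves $H$ unchanged and turns $W$ into the kernel of an MDP that terminates with positive probability at each step.

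We use three standard facts about such MDPs [13].

- The expected action counts of any history dependent policy are feasible for (1).
- Every feasible point arises in this way from a stationary policy.
- Expected total rewards are maximized by deterministic stationary policies.

By the last fact, every policy satisfies

$$E[\text{number of uses of }j]\le H\cdot\Pr(j\text{ is used}). \tag{5}$$

Let $s^*$ be the dual slack of the value function. It vanishes on the actions of an optimal stationary policy $\pi^*$.

*Step 2: Cheap and saturated actions*

Since $Y_j(g)/g$ is nonincreasing, the set of $g>0$ with $s_j^*Y_j(g)\ge g/(2m)$ is an interval $(0,\tau_j]$. It is empty if $s^*_j=0$, and we put $\tau_j=0$ whenever it is empty. At most $m-1$ of these thresholds are positive. The following lemma is proved in the Appendix.

**Lemma 2:** Suppose that $0\le g_1<g_2$ and that no $\tau_j$ lies in $(g_1,g_2)$. Then, for all $i$ and all $g\in[g_1,g_2]$,

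$$Y_i(g)\le Y_i(g_1)+4mH\,\frac g{g_2}\,Y_i(g_2).\qquad■$$

The thresholds cut any interval $[0,G_0]$ into at most $m$ parts. Part (a) now follows from Lemma 2, (4) and Theorem A.

*Step 3: An inscribed polygon*

This step uses the idea of polarization from [4]. Cut the given range of positive gaps at the thresholds. Cut each resulting interval $[g_1,g_2]$ again at the $m$ points $g_2Y_i(g_1)/Y_i(g_2)$, all of which lie in it. This gives at most $m(m+1)$ pieces.

To the left of its cut point, $Y_i$ varies by a factor of at most $1+4mH$, by Lemma 2. To the right, the same is true of $Y_i(g)/g$.

Let $(y^1,s^1)$ and $(y^2,s^2)$ be the central points at the ends of a piece, with gaps $m\mu_1<m\mu_2$. Fix $i$, and put $R=y_i^2/y_i^1$ and $\kappa=10m^2H$. By Lemma 1, either $R\le\kappa$ or $R\ge\mu_2/(\kappa\mu_1)$. In both cases,

$$y_i^1s_i^2+y_i^2s_i^1=\frac{\mu_2}R+\mu_1R\ \ge\ \frac{\mu_2}\kappa\ \ge\ \frac{\mu_1+\mu_2}{2\kappa}.$$

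At the point of the chord with parameter $\theta\in[0,1]$, we therefore have

$$y_is_i\ge(1-\theta)^2\mu_1+\theta^2\mu_2+\theta(1-\theta)\frac{\mu_1+\mu_2}{2\kappa}\ \ge\ \frac{(1-\theta)\mu_1+\theta\mu_2}{2\kappa}=\frac{G}{2m\kappa}.$$

This proves part (b). ■

## V. Proof of Theorem 3 – Constrained Risk MDP

*Approach.* A linear function that is nonnegative on $P$ takes few orders of magnitude on the vertices (Step 1). With one constraint, this lets us discard all but $O(m)$ vertices (Step 2). With $k$ constraints, many turns of $Y_i$ produce a long triangular pattern in a matrix of rank at most $k+3$ (Step 3). Such a pattern is incompatible with Step 1.

Part (c) reduces to the other two parts. Replace $y(t,x,\psi,a)$ by $\psi\,y(t,x,\psi,a)$. Every augmented transition satisfies $\psi'e^{\gamma r}=\psi$, so the flow constraints become those of the ordinary state-action probabilities of the augmented chain. The vertices of this polytope come from deterministic policies. Each of their nonzero coordinates is the probability of a set of trajectories, and so lies in $[\delta,1]$.

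*Step 1: Homogenization*

Let $y'\in\mathbb R^k$ be the slack variables and put $M=m+1$. Consider the cone

$$\mathcal K:=\{z=(z_0,y,y')\in\mathbb R^M_{\ge0}:\ Ay=z_0b\}.$$

It is generated by the vectors $(1,y,0)$, where $y$ is a vertex of $P$, and by the $k$ unit vectors of the slacks. Call these the *generators*. The feasible set is $\{z\in\mathcal K:z_0=1,\ Fz=0\}$ for a matrix $F$ with $k$ rows. On it, the excess is $\langle s^*,z\rangle$, where $s^*\ge0$ is an optimal dual slack of the full LP and $s^*_0=0$.

By Farkas' lemma, a linear function $a$ that is nonnegative on $\mathcal K$ agrees on $\mathcal K$ with $\sum_j\hat a_jz_j$ for some $\hat a\ge0$. Fix such a representation. For a generator $v$, write $a[v]:=\max\{\hat a_j:v_j>0\}$. This quantity takes at most $M$ values, and

$$\delta\,a[v]\le a(v)\le M\,a[v]. \tag{6}$$

Fix a coordinate $i$ and put $Y=Y_i$.

*Step 2: One constraint*

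Classify the generators $v$ by $v_0$, by $s^*[v]$, and by whether $v_i>0$. There are at most $4M$ classes. In each class, keep one generator that minimizes the scalar $Fv$ and one that maximizes it. Define $\hat Y$ like $Y$, but using only the cone of the kept generators.

Any generator can be replaced by a convex combination of the two kept in its class, without changing $v_0$ or $Fv$. By (6), the replacement multiplies $\langle s^*,v\rangle$ by at most $M/\delta$. It multiplies $v_i$ by at least $\delta$. Hence $\hat Y$ is defined on $[0,\infty)$ and $\hat Y(Mg/\delta)\ge\delta Y(g)$. By concavity,

$$\frac{\delta^2}{M}\,Y\le\hat Y\le Y.$$

Map the cone of the kept generators to $\mathbb R^4$ by $z\mapsto(z_0,Fz,\langle s^*,z\rangle,z_i)$. The image has at most $8M$ generators. By Euler's formula it is described by $O(M)$ inequalities. Its planar section $z_0=1$, $Fz=0$ therefore has $O(M)$ edges, and $\hat Y$ has $O(M)$ pieces. With Theorem A, this proves part (a).

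*Step 3: Any number of constraints*

The next lemma is the core of the argument. Its proof is in the Appendix.

**Lemma 3:** Put $D=k+3$. There are an integer $N=m^{O(k^2)}$ and a number $\epsilon\in(0,1)$, with $\log(1/\epsilon)\le m^{O(k)}\log(2/\delta)$, for which the following configuration does not exist:

- linear functions $a_1,\dots,a_N$, nonnegative on $\mathcal K$, that span a space of dimension at most $D$;
- points $z^1,\dots,z^N$, each a sum of $D$ nonnegative multiples of generators, such that $a_l(z^l)=0$ for all $l$ and $1-\epsilon\le a_l(z^{l'})\le1$ for all $l<l'$. ■

Let $\ell_g$ be the affine function that agrees with $Y$ immediately to the right of $g$. It majorizes $Y$. Its intercept $\ell_g(0)$ lies in $[0,Y(g)]$ and is a nondecreasing, right continuous step function of $g$. Put $g_0=0$, and let $g_l$ be the least $g$ with

$$\epsilon\,\ell_g(0)>Y(g_{l-1}),$$

for as long as such a $g$ exists. This gives breakpoints $g_1<\dots<g_L$ of $Y$, possibly with $L=0$.

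The last linear piece before $g_l$ has intercept at most $Y(g_{l-1})/\epsilon$ and slope at most $Y(g_l)/g_l$. It majorizes $Y$. By (4), the chord over $[g_{l-1},g_l]$ is at least $\epsilon Y/2$. Beyond $g_L$ we have $Y\le Y(g_L)/\epsilon$, because the final piece of $Y$ is constant. Thus $L+1$ pieces suffice with $\eta=\epsilon/2$. It remains to prove that $L<N$.

Let $z^l$ be a feasible point attaining $Y(g_l)$. Write $\ell_{g_l}(g)=\xi_l+\sigma_lg$, so that $\xi_l>0$ and $\sigma_l\ge0$. The function

$$\frac{\xi_lz_0+\sigma_l\langle s^*,z\rangle-z_i}{\xi_l}$$

is nonnegative on $\mathcal K\cap\ker F$ and vanishes at $z^l$. By Farkas' lemma, adding a suitable combination of the rows of $F$ makes it nonnegative on all of $\mathcal K$. Call the result $a_l$.

For $l'<l$, concavity and the choice of $g_l$ give

$$0\le\sigma_l\langle s^*,z^{l'}\rangle\le\sigma_lg_{l'}\le Y(g_{l'})=z_i^{l'}<\epsilon\,\xi_l.$$

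Hence $1-\epsilon\le a_l(z^{l'})\le1$.

Every $a_l$ lies in the span of $D$ functions: $z_0$, $\langle s^*,z\rangle$, $z_i$ and the rows of $F$. By Carathéodory's theorem, each $z^l$ can be replaced by a sum of $D$ nonnegative multiples of generators without changing the values of these functions. If $L\ge N$, reversing the order of $N$ of the indices gives the configuration excluded by Lemma 3. With Theorem A, this proves part (b). ■

## VI. Proofs of Theorems 2 and 4

*Approach.* As in [2], we locate corners of the path on a logarithmic scale. Let $\zeta>1$, and suppose that a feasible segment passes through the gaps $g/\zeta$ and $g\zeta$. Along it, each coordinate of $(y,s)$ is a nonnegative affine function $\phi$ of the gap. Therefore

$$\phi(g)\le\phi(g/\zeta)+\phi(g\zeta)/\zeta. \tag{7}$$

Call $g$ a *corner* if Lemma 1 makes (7) impossible in $\mathcal N(\omega)$ for some coordinate. A polygonal path in $\mathcal N(\omega)$ that crosses the interval $(g/\zeta,g\zeta)$ then has a vertex with gap in this interval. Thus $n$ corners with disjoint intervals imply $\mathrm{seg}(\omega)>n$.

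### A. Proof of Theorem 2

Put $\zeta=e^\gamma$. The process starts at $P$ or $Q$ with equal probabilities. Each of these states has actions $l=0,\dots,q$, and action $l$ has running cost $2ql$. With probability $1/2$, the action leads to $P'$ or $Q'$ respectively. Otherwise it leads to an absorbing state reserved for that action.

All other states have one action. From $P'$ the process moves to a uniformly chosen $P_h$, and from $Q'$ to a uniformly chosen $Q_h$, where $1\le h\le q$. Both $P_h$ and $Q_h$ lead to the absorbing state $R_h$. The running cost at $Q_h$ is $1-2h$, and the remaining running costs are zero. With $T=4$, there are $11q+10$ variables.

Through the terminal cost of its reserved state, the total risk cost of each initial action can be made any sufficiently large number. We can therefore arrange that $s^*_{P,0}=s^*_{Q,0}=0$ and

$$s^*_{P,l}=\zeta^{4ql},\qquad s^*_{Q,l}=\zeta^{4ql-2q}\qquad(1\le l\le q).$$

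The flow constraints give

$$y_{R_h}=\frac1{2q}\sum_{l=0}^q\zeta^{2ql}\big(y_{P,l}+\zeta^{1-2h}y_{Q,l}\big).$$

With excess at most $g$, each initial variable is at most $\min(1,g/s_j^*)$. Any one of them can be made equal to half of this bound. Hence, up to factors depending only on $q$, we have $Y_{R_h}(\zeta^\lambda)\asymp\zeta^{E_h(\lambda)}$, where

$$E_h(\lambda)=\max\Big\{0,\ \max_{1\le l\le q}\min(2ql,\lambda-2ql),\ 1-2h+\max_{1\le l\le q}\min(2ql,\lambda-2ql+2q)\Big\}.$$

Fix $1\le l<q$ and let $\lambda\in[4ql,4ql+2q]$. The two inner maxima are $2ql$ and $\lambda-2ql$. Thus

$$E_h(\lambda)=2ql+\max(0,\lambda-\lambda_{l,h}),\qquad\lambda_{l,h}:=4ql+2h-1.$$

Take $g=\zeta^{\lambda_{l,h}}$. By Lemma 1, the values of $s_{R_h}$ at the gaps $g/\zeta$, $g$ and $g\zeta$ are in the proportions $\zeta^{-1}:1:1$, up to factors depending only on $q$ and $\omega$. This contradicts (7) when $\gamma$ is large. We obtain $q(q-1)$ corners with disjoint intervals. ■

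### B. Proof of Theorem 4

Put $\zeta=33/\omega$. At time $0$ the controller either quits to an absorbing state $O$ or enters $P_K$. For $j\ge1$:

- at $P_j$ it chooses the next state, $P_{j-1}$ or $Q_{j-1}$;
- from $Q_j$ the process moves to each of $P_{j-1}$ and $Q_{j-1}$ with probability $w_j=\zeta^{-2^{K-j}}$, and otherwise to $O$.

The state $P_0$ leads to $O$, and $Q_0$ is absorbing. The only cost is a terminal cost of $1$ at $Q_0$, so $\Psi_t\equiv1$. The constraint is $\Pr(\text{visit }P_0)\le B:=\zeta^{-2^K}$. There are $4K+5$ variables, and $\delta\ge\frac12\prod_{j=1}^Kw_j\ge\zeta^{-2^K}$. The excess of a policy is $(e^\gamma-1)\Pr(\text{visit }Q_0)$.

Let $V(\theta)$ be the minimum of $\Pr(\text{visit }P_0)+\theta\Pr(\text{visit }Q_0)$ when the process starts at $P_K$. Let $Y$ be the function $Y_j$ of the entering action. Whenever $V(\theta)\ge B$,

$$\frac B{V(\theta)}\le Y\Big(\frac{(e^\gamma-1)B}\theta\Big)\le\frac{2B}{V(\theta)}. \tag{8}$$

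For the upper bound, add the constraint to the inequality $\theta\Pr(\text{visit }Q_0)\le B$. For the lower bound, enter with probability $B/V(\theta)$ and use the minimizing policy.

The minimal values from $P_j$ and $Q_j$ satisfy

$$V_j=\min(V_{j-1},V'_{j-1}),\qquad V'_j=w_j(V_{j-1}+V'_{j-1}),\qquad(V_0,V_0')=(1,\theta).$$

Take $\theta=\zeta^\lambda$, where $\lambda$ is an integer with $|\lambda|\le2^K$. Define exponents by $(e_0,e'_0)=(0,\lambda)$ and

$$e_j=\min(e_{j-1},e'_{j-1}),\qquad e'_j=\max(e_{j-1},e'_{j-1})-2^{K-j}.$$

The integers $d_j=e'_j-e_j$ satisfy $d_j=|d_{j-1}|-2^{K-j}$. If $d_i=0$, then $|d_j|=2^{K-j}$ for all $j>i$, so at most one of them vanishes. Each step increases the ratio of the values to the corresponding powers of $\zeta$ by a factor of at most $1+\zeta^{-|d_{j-1}|}$. Hence

$$\zeta^{e_K}\le V(\theta)\le2(1+1/\zeta)^K\zeta^{e_K}\le4\zeta^{e_K}.$$

Induction gives $d_j=2^{K-j}-\mathrm{dist}(\lambda-2^K,\,2^{K-j+2}\mathbb Z)$ for $j\ge1$. Also $e_K+e'_K=\lambda-2^K+1$. Therefore

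$$e_K(\lambda)=\tfrac12\big(\lambda-2^K+\mathrm{dist}(\lambda,4\mathbb Z)\big)\ge-2^K,$$

and (8) applies. By Lemma 1, at the gap $(e^\gamma-1)B\zeta^{-\lambda}$ the entering variable lies between $(\omega/8)B\zeta^{-e_K(\lambda)}$ and $2B\zeta^{-e_K(\lambda)}$.

Let $\lambda\in4\mathbb Z$ with $|\lambda|<2^K$. Then $e_K(\lambda-1)=e_K(\lambda)$ and $e_K(\lambda+1)=e_K(\lambda)+1$. Inequality (7) would give $\omega/8\le4/\zeta$, which is false. We obtain $2^{K-1}-1$ corners with disjoint intervals. The second inequality of the theorem follows from $\delta\ge\zeta^{-2^K}$. ■

## VII. Conclusions and Future Directions

The central paths of the LPs of [1] admit bounds that are uniform in the risk parameter. Without constraints, the worst case is $\Theta(m^2)$ segments. With a fixed number of constraints, the iteration count is polynomial in $m$ and linear in $\log(1/\delta)$. Rare transitions do force exponentially many segments, already with one constraint.

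The bounds are in terms of the size of the LP, and the augmented LP can itself be exponentially large in $T$. We do not know whether the exponent $O(k^2)$ can be reduced to $O(k)$. It would also be useful to bound the iterations of the predictor-corrector methods used in practice, to which Theorem A does not apply.

## VIII. Appendix

**Proof of Lemma 2:** Call $j$ *cheap* if $\tau_j\le g_1$, and *saturated* otherwise. Let $S$ be the set of saturated actions. Then

$$s_j^*Y_j(g')<\frac{g'}{2m}\quad(j\notin S,\ g'>g_1),\qquad s_j^*Y_j(g_2)\ge\frac{g_2}{2m}\quad(j\in S).$$

If a feasible $y'$ has excess $g'>g_1$, the cheap actions contribute at most $g'/2$ to it. Consequently, every feasible $y'$ satisfies

$$\langle s^*,y'\rangle\le\max\Big(g_1,\ 2\sum_{j\in S}s_j^*y_j'\Big). \tag{9}$$

If $i\in S$, then $Y_i(g)\le g/s_i^*\le2m(g/g_2)Y_i(g_2)$, and we are done.

Now let $i$ be cheap. Let $y$ attain $Y_i(g)$, and let $\pi$ be a stationary policy that generates $y$. For a sub-probability vector $\nu$ on the states, let $U(\nu)$ be the expected number of uses of $i$ before the first saturated action, when $\pi$ is started from $\nu$. Classifying each use of $i$ by the last saturated action preceding it, if there is one, gives

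$$y_i=U(\alpha)+\sum_{j\in S}y_j\,U\big(W(j,\cdot)\big). \tag{10}$$

Let $\hat\pi$ follow $\pi$ until $\pi$ proposes a saturated action, and use $\pi^*$ from that decision onwards. This policy never uses a saturated action. By (9) its excess is at most $g_1$, so $U(\alpha)\le Y_i(g_1)$.

Fix $j\in S$ and take a policy attaining $Y_j(g_2)$. By (5), it uses $j$ with probability at least $g_2/(2mHs_j^*)$. Modify it by switching to $\hat\pi$ immediately after the first use of $j$. No saturated action has a larger expected count than before. By (9), the new policy has excess at most $2g_2$. Counting its uses of $i$ after the switch, we get

$$\frac{g_2}{2mHs_j^*}\,U\big(W(j,\cdot)\big)\le Y_i(2g_2)\le2Y_i(g_2).$$

Substitute this into (10), and use $\sum_{j\in S}s_j^*y_j\le g$. ■

**Proof of Lemma 3:** Put $n=D+2$ and $\Phi(\Lambda)=(n\Lambda)^{2n}$. We need the following fact.

(T) Let $\Lambda\ge1$. Suppose a square matrix of order at most $n$ has all entries of modulus at most $\Lambda$, diagonal entries of modulus at least $1/\Lambda$, and entries below the diagonal of modulus at most $1/\Phi(\Lambda)$. Then it is nonsingular.

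Indeed, the diagonal term of the determinant has modulus at least $\Lambda^{-n}$. The other terms total at most $n!\,\Lambda^{n-1}/\Phi(\Lambda)<\Lambda^{-n}$.

Choose the parameters as follows, starting from $\epsilon_0=1$:

$$q=(D+1)(M^2+2)^{2n},\qquad N=q^{D+1},$$

$$\Lambda_h=\frac{DNM^2}{\delta^2\epsilon_h},\qquad\epsilon_{h+1}=\frac1{(D+1)\,\Phi(\Phi(\Lambda_h))},\qquad\epsilon=\epsilon_{D+1}.$$

The $\epsilon_h$ decrease, and $\log(1/\epsilon_{h+1})=O(n^2\log(n\Lambda_h))$. Since $1\le k<m$, the numbers $N$ and $\epsilon$ have the stated sizes. Suppose that the configuration exists. Write $z^l=\sum_{r=1}^Dw^{l,r}$, where each $w^{l,r}$ is a nonnegative multiple of a generator.

*Part (i): Removing the summands of uncontrolled size.* For $0\le h\le D+1$, divide $\{1,\dots,N\}$ into consecutive *$h$-blocks* of length $q^{D+1-h}$. Let $b_{l,h}$ be the sum of the functions $a_{l'}$ over all $l'$ that precede the $h$-block of $l$. Then $b_{l,h}(w^{l,r})$ is nondecreasing in $h$, and is at most $b_{l,h}(z^l)\le N$. Hence the sets

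$$R_{l,h}:=\{r:\ b_{l,h}(w^{l,r})\ge\epsilon_h\}\subseteq\{1,\dots,D\}$$

increase with $h$. Each $l$ is therefore *stable* at some $h\le D$, meaning that $R_{l,h}=R_{l,h+1}$.

For some $h$, at least a fraction $1/(D+1)$ of all the indices are stable at $h$. The same is then true within some $h$-block. At least $q/(D+1)$ of the $(h+1)$-blocks inside this block contain such an index. Choosing one from each gives a set $I$ with $|I|\ge(M^2+2)^{2n}$. The function $b:=b_{l,h}$ is the same for all $l\in I$. Define

$$u^l:=\sum_{r\in R_{l,h}}w^{l,r},\qquad\Lambda:=\Lambda_h,\qquad\Gamma:=\Phi(\Lambda).$$

These points have three properties.

(P1) $a_l(u^l)=0$. This holds because $0\le a_l(u^l)\le a_l(z^l)$.

(P2) $1-1/\Phi(\Gamma)\le a_l(u^{l'})\le1$ for $l<l'$ in $I$. Indeed, $a_l$ is one of the terms of $b_{l',h+1}$. By stability, it is smaller than $\epsilon_{h+1}$ on each summand omitted from $u^{l'}$. Thus $a_l(u^{l'})\ge1-\epsilon-D\epsilon_{h+1}\ge1-1/\Phi(\Gamma)$.

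(P3) For each $l$, the nonzero values of $a_l(u^{l'})$, $l'\in I$, lie in at most $M^2$ intervals of the form $[\rho/\Lambda,\rho]$. To see this, let $w$ be a retained summand, and let $v$ be its generator. Then $\epsilon_h\le b(w)\le N$ and $a_l(w)=b(w)\,a_l(v)/b(v)$. By (6),

$$\frac{\epsilon_h\delta}M\cdot\frac{a_l[v]}{b[v]}\ \le\ a_l(w)\ \le\ \frac{NM}\delta\cdot\frac{a_l[v]}{b[v]}.$$

The ratio $a_l[v]/b[v]$ has at most $M^2$ possible values. Its largest value among the at most $D$ summands of $u^{l'}$ determines $a_l(u^{l'})$ within a factor $\Lambda$.

*Part (ii): A submatrix of large rank.* Put $I_0=I$. For $e=1,\dots,2n$, let $l_e=\max I_{e-1}$. By (P3), the other elements $l'$ of $I_{e-1}$ fall into at most $M^2+1$ classes according to the value of $a_{l_e}(u^{l'})$. Let $I_e$ be a largest class, and let $[\rho_e/\Lambda,\rho_e]$ be its interval, with $\rho_e=0$ for the class of value zero. By induction $|I_e|\ge(M^2+2)^{2n-e}$, so all $2n$ steps are possible.

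The matrix $C_{e,e'}:=a_{l_e}(u^{l_{e'}})$ has rank at most $D$. Since $l_1>l_2>\cdots$, its entries satisfy

$$C_{e,e'}\in\Big[1-\frac1{\Phi(\Gamma)},\,1\Big]\ \ (e'<e),\qquad C_{e,e}=0,\qquad C_{e,e'}\in\Big[\frac{\rho_e}\Lambda,\,\rho_e\Big]\ \ (e'>e).$$

Suppose first that $n$ of the indices have $\rho_e\ge\Gamma$. Take their principal submatrix, divide each row by its $\rho_e$, and delete the first column and the last row. The result has entries in $[0,1]$. Its diagonal entries are at least $1/\Lambda$, and the entries below the diagonal are at most $1/\Phi(\Lambda)$. By (T) it is nonsingular.

Otherwise, $n$ of the indices have $\rho_e<\Gamma$. Subtract their principal submatrix from the all-ones matrix. The difference has unit diagonal and entries of modulus at most $\Gamma$. The entries below the diagonal have modulus at most $1/\Phi(\Gamma)$. By (T) it has rank $n$, so the submatrix has rank at least $n-1$.

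In both cases $C$ has rank at least $n-1=D+1$, which is a contradiction. ■
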